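# Learning MDPs with Adversarial Transitions of Bounded Relative Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Markov decision processes (MDPs) whose transitions and losses are chosen by an adversary in every episode. Known regret bounds are either linear in the total perturbation of the transitions or exponential in the number of perturbed layers. We measure the perturbation by a relative variance $\lambda$, which is at most $H\varepsilon^2$ when the horizon is $H$ and every transition probability varies by a factor of at most $e^{\varepsilon}$. We prove that $\exp(\tilde\Theta(1+\lambda))$ episodes are necessary and sufficient for small average regret. The exponential barrier therefore begins at $\varepsilon\approx1/\sqrt H$. Our algorithm follows the meta learning principle of learning a bias from earlier tasks and paying only for the variance around it. We also show that the result fails if closeness is measured in total variation.

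## 1 Introduction

In reinforcement learning (RL) with fixed transitions, adversarial losses can be handled with regret $\mathrm{poly}(S,A,H)\sqrt T$. Here $S$, $A$, $H$ and $T$ count states, actions, layers and episodes. If the transitions are adversarial too, small average regret requires $2^{\Omega(H)}$ episodes (Tian et al., 2021).

Many environments lie between these extremes, because their dynamics change a little in every layer of every episode. Existing theory does not cover this case. Corruption bounds become linear in $T$, and bounds for partially adversarial transitions become exponential in $H$. This leaves the following question open:

*How many episodes does no-regret learning need when every transition may be perturbed by a given amount, and at what amount does the exponential barrier appear?*

We answer it for relative perturbations, up to logarithmic factors in the exponent. Our starting point is the idea of Müller and Pacchiano (2022): learn a central transition model, the *bias*, from earlier tasks, so that a new task costs only as much as the variance of the task family around it. We treat each adversarial episode as a task.

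Suppose each transition probability varies by a factor of at most $e^\varepsilon$. Let $S$ and $A$ be polynomial in $H$ with $S\ge2AH$, and fix $c\in(0,1/2]$. Our results specialise as follows.

| Perturbation $\varepsilon$ | Episodes for average regret $1/10$ |
|---|---|
| $H^{-1/2-c}$ | $\mathrm{poly}(H)$ |
| $H^{-1/2}$ | at most $\exp(\mathrm{polylog}\,H)$ |
| $H^{-1/2+c}$ | $\exp(\tilde\Theta(H^{2c}))$ |

For $\varepsilon\ge1/H$, every earlier guarantee we know of is vacuous or exponential in $H$.

Section 4 gives an algorithm that receives the bias from an oracle. Section 5 learns the bias and states the lower bounds. The results concern the number of episodes, not running time.

## 2 Related Work

Learning a bias goes back to Denevi et al. (2018) in regression and Cella et al. (2020) in bandits. Müller and Pacchiano (2022) brought it to transition models. Their tasks are random and last many episodes, while ours are adversarial and last one. We use their principle, and like them we estimate the bias by averaging, but we rely on none of their theorems.

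Adversarial transitions were studied by Yu and Mannor (2009), whose bounds can be linear in time, and under full information by Abbasi-Yadkori et al. (2013). With bandit feedback, the minimax regret against history-dependent policies is $\tilde\Theta(\sqrt{(SA)^HT})$ (Wang et al., 2026).

Two works are closest to ours. Jin et al. (2023) obtain $\tilde O(\sqrt T+C^{\mathsf P})$ up to polynomial factors, where the total corruption $C^{\mathsf P}$ can be of order $\varepsilon HT$ in our setting. Schlisselberg et al. (2026) obtain bounds exponential in the number of adversarial layers, which is $H-1$ in our setting. Liu et al. (2026) adapt to the variability of an unobserved opponent, but for a benchmark weaker than the best fixed policy.

Our exploration policies are concatenated from a few segments, as in the work of Kwon et al. (2024) on latent MDPs. Their bound is exponential in the number of latent tasks, which we leave unrestricted.

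We also borrow two formulas from space-bounded derandomisation. One is the recursive error reduction of Chattopadhyay and Liao (2024), which descends from Braverman et al. (2018). The other is Richardson iteration as used by Ahmadinejad et al. (2020). We analyse the first when errors grow like the square root of the interval length and need not be small.

## 3 Background

For a matrix, $\|\cdot\|$ is the largest absolute row sum. This norm is submultiplicative and equals one for row-stochastic matrices. We assume $S,A,H\ge2$ and put
$$\Gamma=2SAH,\qquad \kappa=27\log_2(2S).$$
An interval is a set of layers $I=[a,b)$ with $1\le a<b\le H$. The notation $\tilde\Theta$ hides powers of $\log\Gamma$.

### 3.1 RL in MDPs with adversarial transitions

There are $A$ actions and $H$ layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each with at most $S$ states. A task $M=(P,\ell)$ has a transition kernel $P$ between consecutive layers and losses $\ell(s,a)\in[0,1]$. A deterministic policy maps histories $(s_1,a_1,\dots,s_h)$ to actions. Its expected total loss is $J(\pi,M)$.

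The adversary fixes $M_1,\dots,M_T$ in advance. In episode $t$ the learner draws a policy $\pi_t$ and runs it in $M_t$. It sees only its own trajectory and the losses along it. Observed losses may be noisy, provided they lie in $[0,1]$ and have conditional mean $\ell_t(s_h,a_h)$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^TJ(\pi_t,M_t)-\min_{\pi\in\Pi}\sum_{t=1}^TJ(\pi,M_t).$$

Our upper bounds hold for any class $\Pi$ of deterministic policies that contains the Markov ones, including the class of all history-dependent policies. Our lower bounds hold for the Markov class and arbitrary learners.

### 3.2 Relative variance

For two kernels let
$$\varepsilon_h(P,P')=\max_{s\in\mathcal S_h,\,a,\,s'}\left|\log\frac{P(s'|s,a)}{P'(s'|s,a)}\right|,$$
where entries that vanish in both kernels are ignored.

**Definition 3.1 (Relative variance).** The variance of a kernel $P$ around a bias kernel $W$, and the variance of the task sequence, are
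$$\mathrm{Var}_W(P)=\sum_{h<H}\varepsilon_h(P,W)^2,\qquad \mathrm{Var}=\sum_{h<H}\max_{t,t'}\varepsilon_h(P_t,P_{t'})^2 .$$

These are variance proxies for the log-likelihood ratio of a trajectory. They place no restriction on the losses.

### 3.3 Correcting an approximate matrix product

A trajectory law is a product of one-step matrices. We will have a rough approximation to each sub-product, and we can afford to multiply only a few of them.

**Definition 3.2 (Approximate product).** An approximate product of weight $w$ consists of:

- row-stochastic matrices $X_I$ with $X_{[a,c)}=X_{[a,b)}X_{[b,c)}$;
- numbers $w_h\ge0$ with $\sum_hw_h\le w$, for which we write $w(I)=\sum_{h\in I}w_h$;
- matrices $B_I$ with $\|B_I-X_I\|^2\le e^{w(I)}-1$, and $B_I=X_I$ whenever $|I|=1$.

**Definition 3.3 (Scheme).** A scheme of size $r\ge1$ lists, for each $h$, at most $(2H)^r$ signed partitions of $[1,h)$, each into at most $r$ intervals. Its output is the corresponding sum $\sum\pm B_{I_1}\cdots B_{I_j}$. For $h=1$ it lists only the empty partition. Its error $\zeta(w)$ is the supremum of the distance from the output to $X_{[1,h)}$, over all $h\ge2$ and all approximate products of weight $w$.

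**Lemma 3.4 (Error reduction).** Let $D=\lceil\log_2H\rceil$. For every integer $k\ge1$ there is a scheme of size $kD+1$ with
$$\zeta(w)\le2^{-k}e^{3D^2w}\quad\text{for all }w\ge0 .$$

The errors on short intervals can add up to about $\sqrt{wH}$. The lemma holds because their first-order effects cancel, so only their squares accumulate. When $w$ is polynomially small, constant size suffices.

**Lemma 3.5 (Schemes of constant size).** For all $c\in(0,1]$ and $C\ge1$ there is $r=r(c,C)$ such that, for every $H$, some scheme of size $r$ has $\zeta(H^{-c})\le H^{-C}$.

Both lemmas are proved in Appendix A.

## 4 Biased probing with oracle access

In this section the learner is given a bias $W$ and a scheme of size $r$. For each state $s'$, the *route* $\mu_{s'}$ is a deterministic Markov policy that maximises the probability of reaching $s'$ under $W$ from every earlier state. Such a policy exists by dynamic programming.

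**Definition 4.1 (Probe).** A probe $g$ consists of:

- a layer $h$ and a partition of $[1,h)$ into at most $r$ intervals;
- a waypoint $s_b\in\mathcal S_b$ for each interval $[a,b)$;
- an action for each interval of length one, and a final action $a_h$.

To run it, play the listed action on each interval of length one, follow $\mu_{s_b}$ on each longer interval $[a,b)$, and play $a_h$ from layer $h$ on. The outcome is the loss observed at layer $h$ if all waypoints were hit, and zero otherwise.

A probe is a deterministic Markov policy. Let $p_I(g)$ be the probability under $P$ that it gets from one waypoint to the next across $I$, where $s_1$ counts as the first waypoint. Let $\bar p_I(g)$ be the same probability under $W$. The mean outcome is
$$\theta_g(M)=\ell(s_h,a_h)\prod_Ip_I(g).$$

The bias determines a feature vector for each policy:
$$\phi_g(\pi)=n_g\,\frac{\Pr_{W,\pi}(\text{the waypoints and listed actions of }g\text{ all occur})}{\prod_I\bar p_I(g)}. \tag{1}$$
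Here $n_g$ is the sum of the signs with which the scheme lists the partition of $g$, and $0/0=0$.

> **Algorithm 1: Biased probing**
>
> **Input:** bias $W$, a scheme, and $T$.
>
> **Initialise:** $\gamma=T^{-1/8}$, $\eta=T^{-1/2}$, and any $z\in\mathcal Z=\mathrm{conv}\{\phi(\pi):\pi\in\Pi\}$. Let $N$ be the number of probes.
>
> In each episode:
> 1. With probability $\gamma$, run a uniformly random probe $g$, observe its outcome $Y$, and set $\hat\theta=(NY/\gamma)e_g$.
> 2. Otherwise, run a random $\pi\in\Pi$ with $\mathbb E\phi(\pi)=z$, and set $\hat\theta=0$.
> 3. Replace $z$ by the Euclidean projection of $z-\eta\hat\theta$ onto $\mathcal Z$.

### 4.1 Analysis of biased probing

The main step is that probes determine the loss of every policy, through coefficients that do not depend on the task.

**Theorem 4.2 (Linear representation).** We have $N\le\Gamma^{3r}$ and $\|\phi(\pi)\|_1\le\Gamma^{3r}$. For every deterministic policy $\pi$ and every task with $\mathrm{Var}_W(P)\le\lambda$,
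$$|J(\pi,M)-\langle\phi(\pi),\theta(M)\rangle|\le H\zeta(\kappa\lambda).$$

Each coordinate of $\theta(M)$ has an exactly unbiased estimate from one episode. The large coefficients in (1) therefore increase the sampling noise but do not amplify the approximation error.

### 4.2 Regret bound

**Theorem 4.3 (Regret with an oracle bias).** If $\mathrm{Var}_W(P_t)\le\lambda$ for all $t$ and $T\ge\Gamma^{48r}$, then Algorithm 1 satisfies
$$\mathrm{Reg}_T\le2H\zeta(\kappa\lambda)\,T+2T^{15/16}.$$

Here the adversary may distribute its variance over the layers differently in each episode. Theorems 4.2 and 4.3 are proved in Appendix B.

## 5 Learning without an oracle

### 5.1 Averaging previous transitions

Call a state-action pair in a layer $h<H$ *unknown* until it has been visited $n_0=\lceil T^{7/8}\rceil$ times. As in R-max (Brafman and Tennenholtz, 2002), unknown pairs are treated optimistically. We add to each layer after the first an absorbing state $\bot$ with zero loss.

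> **Algorithm 2: Biased probing with a learned bias**
>
> 1. At an unknown pair, let $W$ move to $\bot$.
> 2. At a known pair $x$, let $\hat P(\cdot|x)$ be the empirical distribution of its first $n_0$ successors. Let $W(\cdot|x)$ be $\hat P(\cdot|x)$ conditioned on $K_x=\{s':\hat P(s'|x)\ge T^{-1/4}\}$.
> 3. Run Algorithm 1 with $W$. When computing a probe outcome, replace every state after the first unknown pair by $\bot$.
> 4. After any episode in which a pair becomes known, update $W$ and restart Algorithm 1 with the same $\gamma$ and $\eta$.

**Theorem 5.1 (Regret with a learned bias).** If $\mathrm{Var}\le\lambda$ and $T\ge\Gamma^{48r}$, then Algorithm 2 satisfies
$$\mathrm{Reg}_T\le2H\zeta(8\kappa\lambda+H^{-2})\,T+8e^{\sqrt\lambda}\,T^{15/16}.$$

Inserting the two schemes gives our main upper bounds. The proofs are in Appendix C.

**Theorem 5.2 (Upper bounds).**

(a) There is an absolute constant $C$ and a learner, which knows neither $\lambda$ nor a bias, such that whenever $\mathrm{Var}\le\lambda$,
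$$\mathrm{Reg}_T\le CH\exp\!\big(C\lambda\log S\log^2H\big)\;T^{\,1-1/(C\log H\log\Gamma)}.$$
In particular, for $\alpha\in(0,1)$ we have $\mathrm{Reg}_T\le\alpha T$ for all $T\ge T_0$, where
$$\log T_0=O\Big(\big(\lambda\log S\log^2H+\log(H/\alpha)\big)\log H\log\Gamma\Big).$$

(b) For all $c\in(0,1]$ and $C\ge1$ there is a constant $C'$ and a learner such that $\mathrm{Reg}_T\le H^{-C}T$ whenever $\mathrm{Var}\cdot\log S\le H^{-c}$ and $T\ge\Gamma^{C'}$.

Two special cases are of independent interest.

1. **Unobserved opponents.** In a Markov game, suppose an opponent plays a fixed sequence of Markov policies whose action probabilities differ by factors of at most $e^\varepsilon$. The induced tasks have $\mathrm{Var}\le H\varepsilon^2$. Part (a) then bounds the external regret, with no dependence on the opponent's number of actions.
2. **One episode per task.** Suppose tasks are drawn independently from a distribution whose support has variance at most $\lambda$. After $\exp(\tilde O(1+\lambda))$ episodes, the learner's average loss is within any fixed constant of that of the best history-dependent policy for the distribution. The support may be infinite.

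### 5.2 A matching lower bound

**Theorem 5.3 (Lower bound).** Let $m\ge1$ and $n\ge8\log(4m)$ be integers, with $H>m(n+1)$ and $S\ge2An$. For every learner and every $T\le A^m/4$ there is a task sequence with
$$\max_{h,t,t'}\varepsilon_h(P_t,P_{t'})^2\le\frac{18\log(4m)}n,\qquad\mathrm{Var}\le18m\log(4m),\qquad\mathrm{Reg}_T\ge\frac T8 .$$

Let $T^*(\lambda)$ be the least $T_0$ such that, for each $T\ge T_0$, some learner has regret at most $T/10$ on all sequences with $\mathrm{Var}\le\lambda$. Suppose $\lambda$ exceeds an absolute constant, $\lambda\le H$ and $S\ge2AH$. Taking $m$ of order $\lambda/\log\lambda$ and $n=\lceil8\log(4m)\rceil$ gives, together with Theorem 5.2,
$$\Omega\!\left(\frac{\lambda\log A}{\log\lambda}\right)\le\log T^*(\lambda)\le O\big(\lambda\log S\,\log^3H\,\log\Gamma\big).$$
Taking instead $n$ of order $\varepsilon^{-2}\log H$ and $m$ of order $H/n$ gives the last row of the table in Section 1.

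### 5.3 Relative vs additive perturbations

The upper bounds depend on measuring closeness by ratios. No analogue holds for total variation.

**Theorem 5.4 (Additive perturbations).** Let $H=2^d$, let $q\ge H+2$ be prime, and let $A=q$ and $S=q^{d+1}$. There is a known kernel $W$ with the following property. For every learner and every $T\le q^{H-1}/10$, some task sequence has $\mathrm{Reg}_T\ge T/4$, although every $P_t(\cdot|s,a)$ is within total variation $H/(q-1)$ of $W(\cdot|s,a)$.

For any constant $C$, take $q$ of order $H^{C+1}$. The perturbation is then at most $H^{-C}$ and $\log\Gamma=O(\log^2H)$, yet $2^{\Omega(H)}$ episodes are needed. Both lower bounds are proved in Appendix D.

## 6 Discussion

For relative perturbations, the exponent in the cost of adversarial transitions is the variance of the task family, up to logarithmic factors. A learner attains this without prior knowledge by learning a bias and using it to design its probes.

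Several questions remain. The two bounds on $\log T^*$ differ by logarithmic factors, and we do not know whether polynomially many episodes suffice at constant variance. The algorithm optimises over $\Pi$ and is not computationally efficient. With a learned bias we take the worst episode separately in each layer, whereas the oracle result needs only a budget per episode. Finally, our waypoints are individual states, so an extension to linear transition models would need a different kind of probe.

## References

- Abbasi-Yadkori, Bartlett, Szepesvári (2013). Online learning in Markov decision processes with adversarially chosen transition probability distributions. arXiv:1303.3055.
- Ahmadinejad, Kelner, Murtagh, Peebles, Sidford, Vadhan (2020). High-precision estimation of random walks in small space. FOCS.
- Brafman, Tennenholtz (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR.
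- Braverman, Cohen, Garg (2018). Hitting sets with near-optimal error for read-once branching programs. STOC.
- Cella, Lazaric, Pontil (2020). Meta-learning with stochastic linear bandits. ICML.
- Chattopadhyay, Liao (2024). Recursive error reduction for regular branching programs. ITCS.
- Denevi, Ciliberto, Stamos, Pontil (2018). Learning to learn around a common mean. NeurIPS.
- Jin, Liu, Rouyer, Chang, Wei, Luo (2023). No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS.
- Kwon, Mannor, Caramanis, Efroni (2024). RL in latent MDPs is tractable: online guarantees via off-policy evaluation. NeurIPS.
- Liu, Luo, Zhang, Ratliff (2026). Online learning for uninformed Markov games: empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.
- Lund, Fortnow, Karloff, Nisan (1992). Algebraic methods for interactive proof systems. JACM.
- Müller, Pacchiano (2022). Meta learning MDPs with linear transition models. AISTATS.
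- Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. J. Theoretical Probability.
- Schlisselberg, Lancewicki, Mansour (2026). Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.
- Tian, Wang, Yu, Sra (2021). Online learning in unknown Markov games. ICML.
- Wang, Ji, Shi, Zou (2026). Minimax optimal adversarial reinforcement learning. arXiv:2611.38536.
- Yu, Mannor (2009). Arbitrarily modulated Markov decision processes. CDC.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

# Supplementary Material

Appendix A proves the matrix lemmas. Appendices B and C analyse the oracle bias and the learned bias. Appendix D proves the lower bounds.

## A Useful lemmas

Besides the Azuma–Hoeffding inequality, we use three standard facts.

- **(F1)** Bernoulli's inequality: $1+cy\le(1+y)^c$ for $y\ge0$ and $c\ge1$.
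- **(F2)** (Rio, 2009.) If $m\ge2$, $U,V\in L^m$ and $\mathbb E[V|U]=0$, then $\|U+V\|_m^2\le\|U\|_m^2+(m-1)\|V\|_m^2$.
- **(F3)** (Zinkevich, 2003.) Projected gradient descent on a closed convex set of diameter at most $\Delta$ satisfies $\sum_t\langle z_t-z,\hat\theta_t\rangle\le\Delta^2/(2\eta)+(\eta/2)\sum_t\|\hat\theta_t\|_2^2$ for every sequence $\hat\theta_t$ and every $z$ in the set.

### A.1 Proof of Lemma 3.4

Bisect $[1,h)$ recursively to obtain a binary tree of height at most $D$ whose leaves have length one. Define matrix polynomials in a complex variable $u$. At a leaf put $E_I(u)=B_I$. If $I$ has left child $I_1$ and right child $I_2$, abbreviated by the subscripts $1$ and $2$, put
$$E_I(u)=E_1(u)E_2(u)+(u-1)(B_1B_2-B_I). \tag{2}$$
By induction, $E_I(0)=B_I$ and $E_I(1)=X_I$. Let $E_I^{(j)}$ be the coefficient of $u^j$. The scheme outputs $\sum_{j\le k}E^{(j)}_{[1,h)}$.

**Size.** Equation (2) gives
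$$E_I^{(0)}=B_I,\qquad E_I^{(j)}=\sum_{i=0}^jE_1^{(i)}E_2^{(j-i)}+\mathbf 1\{j=1\}(B_1B_2-B_I)\quad(j\ge1).$$
So $E_I^{(j)}$ is a signed sum of products over partitions of $I$. At height $d$ each partition has at most $jd+1$ intervals. This follows by induction from $j(d-1)+2\le jd+1$ for $j\ge1$.

The generating polynomial for the number of terms satisfies $c_I=c_1c_2+2u$, with $c_I=1$ at leaves. It is therefore bounded coefficientwise by $(1+2u)^{|I|-1}$. The output has at most $\sum_{j\le k}\binom{H-1}j2^j\le(2H)^k$ terms.

**Error.** Fix $|u|=2$ and let $v=u-1$, so $|v|\le3$. Put $N_I=B_I-X_I$, and define $R_I$ by
$$E_I(u)=X_I-vN_I+R_I .$$
At leaves $R_I=0$. Substituting into (2), the terms $v(X_1N_2+N_1X_2)$ cancel, and we are left with
$$R_I=uv\,N_1N_2+(X_1-vN_1)R_2+R_1(X_2-vN_2)+R_1R_2 .$$
Writing $\rho_I=\|R_I\|$, we obtain
$$\frac{1+\rho_I}{(1+\rho_1)(1+\rho_2)}\le1+6\|N_1\|\|N_2\|+3\|N_1\|\frac{\rho_2}{1+\rho_2}+3\|N_2\|\frac{\rho_1}{1+\rho_1}. \tag{3}$$

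We claim that $1+\rho_I\le e^{3d^2w(I)}$ at height $d$. Assume this for the children, and put $K=3(d-1)^2$ and $y_i=e^{w(I_i)}-1$. Then $\|N_i\|\le\sqrt{y_i}$ and
$$\frac{\rho_i}{1+\rho_i}\le\min\{1,Kw(I_i)\}\le\sqrt{Ky_i}.$$
Also $2\sqrt{y_1y_2}\le y_1+y_2\le e^{w(I)}-1$. By (F1), the right side of (3) is at most
$$1+(3+3\sqrt K)(e^{w(I)}-1)\le e^{(3+3\sqrt K)w(I)}.$$
Since $K+3+3\sqrt K\le3d^2$, the claim follows.

For $j\ge2$, the coefficient of $u^j$ in $E_I$ equals that in $R_I$. Cauchy's formula on $|u|=2$ gives $\|E^{(j)}_{[1,h)}\|\le2^{-j}e^{3D^2w}$. As $X_{[1,h)}=\sum_jE^{(j)}_{[1,h)}$, summing over $j>k$ completes the proof. ∎

### A.2 Proof of Lemma 3.5

For $H$ below any constant, the partition into single layers is an exact scheme of constant size. So assume $H$ is large in terms of $c$, and put
$$\beta=2H^{-c/2},\quad b=\lceil H^{c/4}\rceil,\quad D=\lceil4/c\rceil,\quad k=\lceil8(C+4)/c\rceil,\quad\zeta_0=2(6\beta b)^k.$$
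Then $\|B_I-X_I\|\le\beta\le1$ and $b^D\ge H$. For large $H$ we also have $6\beta b\le H^{-c/8}$ and $(3b)^D\le H^2$. Hence $(3b)^D\zeta_0\le\min\{\beta,H^{-C}\}$.

We show by induction on $d\le D$ that, for every interval $I$ of length at most $b^d$, some signed sum of size $(2k)^d$ approximates $X_I$ within $(3b)^d\zeta_0$. Size is meant as in Definition 3.3. For $d=0$ use $B_I=X_I$.

For the inductive step, split $I$ into $b'\le b$ pieces of length at most $b^{d-1}$. Let $Z_1,\dots,Z_{b'}$ be their approximations, each with error at most $\rho=(3b)^{d-1}\zeta_0$. Let $X_{ij}$ and $B_{ij}$ refer to the union of pieces $i+1,\dots,j$, and put $Z_{ij}=Z_{i+1}\cdots Z_j$. Then
$$\|Z_{ij}-X_{ij}\|\le(1+\rho)^b-1\le2b\rho\le\beta .$$
Thus $\|Z_{ij}\|\le2$ and $\|Z_{ij}-B_{ij}\|\le2\beta$.

Form the block upper triangular matrices $\mathbf Z=(Z_{ij})$ and $\mathbf B=(B_{ij})$, indexed by $0,\dots,b'$, with identity blocks on the diagonal. The inverse $\mathbf Z^{-1}$ has identity diagonal, superdiagonal blocks $-Z_j$, and no other nonzero blocks. So $\mathbf F=(\mathbf Z-\mathbf B)\mathbf Z^{-1}$ has norm at most $6\beta b$, and
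$$\sum_{j<k}\mathbf F^j\mathbf B=\mathbf Z-\mathbf F^k\mathbf Z .$$
Take the $(0,b')$ block of the left side. It is within $\zeta_0$ of $Z_{0b'}$, and hence within $\zeta_0+2b\rho\le(3b)^d\zeta_0$ of $X_I$.

The nonzero blocks of $\mathbf F$ are $F_{ij}=B_{i,j-1}Z_j-B_{ij}$ for $i<j$. Our block is therefore a signed sum of at most $(2b)^k\le(2H)^k$ products. Each has at most $k$ factors $B_{ij}$ and at most $k-1$ factors $Z_j$. Expanding the $Z_j$ gives size at most $k+(k-1)(2k)^{d-1}\le(2k)^d$. The lemma follows with $r=(2k)^D$. ∎

## B Analysing the regret of biased probing

The arguments in this appendix allow $S+1$ states per layer, so they also apply after $\bot$ is added.

### B.1 Constructing the approximate product

Fix a deterministic policy $\pi$ and a kernel $P$ with $\mathrm{Var}_W(P)\le\lambda$. Write $\varepsilon_h=\varepsilon_h(P,W)$. For $I=[a,b)$, let $X_I[\tau,\tau']$ be the probability under $(\pi,P)$ that the history $\tau$ at layer $a$ extends to the history $\tau'$ at layer $b$. Define $\bar X_I$ in the same way under $(\pi,W)$.

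If $|I|\ge2$, let $p_I(\tau')$ be the probability under $P$ that the route $\mu_{s_b}$ leads from $s_a$ to $s_b$, where these states are read from $\tau'$. If $I=[h,h+1)$, let $p_I(\tau')=P(s_{h+1}|s_h,a_h)$. Define $\bar p_I$ likewise under $W$, and put
$$B_I[\tau,\tau']=\bar X_I[\tau,\tau']\,\frac{p_I(\tau')}{\bar p_I(\tau')} .$$
If $\bar p_I(\tau')=0$, then $\bar X_I[\tau,\tau']=0$ and the entry is set to zero.

**Lemma B.1.** These matrices form an approximate product with $w_h=\kappa\varepsilon_h^2$.

*Proof.* The $X_I$ are row-stochastic and multiply as required. Since $P$ and $W$ have the same support, $B_I=X_I$ when $|I|=1$. Now let $|I|\ge2$ and $m=\log_2(2S)\ge2$.

Run any policy under $W$ from any history at layer $a$. Let $L_h$ be the likelihood ratio of $P$ to $W$ for the transitions from layer $a$ to layer $h$. This is a martingale with $L_a=1$ and $|L_{h+1}-L_h|\le(e^{\varepsilon_h}-1)L_h$. With $c_h=(m-1)(e^{\varepsilon_h}-1)^2$, fact (F2) gives
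$$\|L_{h+1}\|_m^2\le(1+c_h)\|L_h\|_m^2,\qquad\|L_{h+1}-1\|_m^2\le\|L_h-1\|_m^2+c_h\|L_h\|_m^2 .$$
Hence $\|L_b-1\|_m^2\le\prod_{h\in I}(1+c_h)-1$.

For all $x\ge0$ we have $1+(e^x-1)^2\le e^{3x^2}$. For $x\le1$ this follows from $e^x-1\le(e-1)x$, and for $x\ge1$ the left side is at most $e^{2x}$. Together with (F1), this yields
$$\|L_b-1\|_m^2\le\beta^2:=\exp\Big(3m\sum_{h\in I}\varepsilon_h^2\Big)-1. \tag{4}$$
Applying (4) to $\pi$ gives $\|X_I-\bar X_I\|\le\beta$.

Next fix a row $\tau$, and let $\nu$ be the law of $s_b$ under $(\pi,W)$ started from $\tau$. In this row, $p_I$ and $\bar p_I$ depend only on $s'=s_b$. Optimality of the route gives $\nu(s')\le\bar p_I(s')$. Moreover,
$$\frac{p_I(s')}{\bar p_I(s')}=\mathbb E_{W,\mu_{s'}}[L_b\mid s_b=s'].$$
Jensen's inequality and (4), applied to the route, give $|p_I(s')/\bar p_I(s')-1|^m\le\beta^m/\bar p_I(s')$. The absolute row sum of $B_I-\bar X_I$ is therefore
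$$\sum_{s'}\nu(s')\Big|\frac{p_I(s')}{\bar p_I(s')}-1\Big|\le\Big(\sum_{s':\nu(s')>0}\frac{\nu(s')\beta^m}{\bar p_I(s')}\Big)^{1/m}\le(S+1)^{1/m}\beta\le2\beta .$$
So $\|B_I-X_I\|^2\le9\beta^2\le\exp(27m\sum_{h\in I}\varepsilon_h^2)-1$, by (F1). ∎

### B.2 Proof of Theorem 4.2

A probe is described by at most $r+1$ triples of a layer, a state and an action. Hence $N\le((S+1)AH+1)^{r+1}\le\Gamma^{r+1}$.

Condition on the history at the start of each interval in turn. Under $(\pi,W)$, the chance of meeting the requirements of $g$ on $I$ is at most $\bar p_I(g)$. So the fraction in (1) is at most one, and $\|\phi(\pi)\|_1\le N(2H)^r\le\Gamma^{3r}$.

For a history $\tau$ at layer $h$, let $\ell_h^\pi[\tau]=\ell(s_h,\pi(\tau))$. Then $J(\pi,M)=\sum_hX_{[1,h)}\ell_h^\pi$, where $X_{[1,1)}=1$. A history determines its prefixes, so for any partition $I_1,\dots,I_j$ of $[1,h)$,
$$B_{I_1}\cdots B_{I_j}\ell_h^\pi=\sum_\tau\Pr\nolimits_{W,\pi}(\tau)\;\ell(s_h,\pi(\tau))\prod_i\frac{p_{I_i}(\tau)}{\bar p_{I_i}(\tau)} .$$
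Group the histories by the probe they determine, and sum over the signed partitions and over $h$. The result is exactly $\langle\phi(\pi),\theta(M)\rangle$. By Lemma B.1, each layer contributes an error of at most $\zeta(\kappa\lambda)$. ∎

### B.3 Proof of Theorem 4.3

Put $\delta=T^{-1/16}\le\Gamma^{-3r}$, so that $\gamma=\delta^2$ and $\eta=\delta^8$. By Theorem 4.2, $\mathcal Z$ has diameter at most $2/\delta$, and
$$\mathbb E\|\hat\theta_t\|_2^2\le N^2/\gamma\le\delta^{-4}.$$

Let $\pi^*$ be the best policy in hindsight. For later use, allow up to $1/\delta$ runs of Algorithm 1, of total length at most $T$, each with its own features. Fact (F3) holds pathwise on each run, so
$$\mathbb E\sum_t\langle z_t-\phi(\pi^*),\hat\theta_t\rangle\le\frac1\delta\cdot\frac{2\delta^{-2}}{\delta^8}+\frac{\delta^8}2\,\delta^{-4}T\le\delta T. \tag{5}$$

Given the past, $\hat\theta_t$ has mean $\theta(M_t)$. By Theorem 4.2, the conditional expected regret in episode $t$ is at most
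$$H\gamma+2H\zeta(\kappa\lambda)+\langle z_t-\phi(\pi^*),\theta(M_t)\rangle .$$
Sum over $t$, and use (5) and $H\gamma\le\delta$. ∎

## C Proof of the regret for the learned bias

### C.1 Proof of Theorem 5.1

Keep $\delta=T^{-1/16}\le\Gamma^{-3}$. Then $n_0=\lceil\delta^{-14}\rceil$, and the threshold defining $K_x$ is $\delta^4<1/S$, so $K_x$ is nonempty. Write $\varepsilon_h=\max_{t,t'}\varepsilon_h(P_t,P_{t'})$. There are at most $SAH+1\le1/\delta$ runs of Algorithm 1.

**Accuracy of the bias.** For a known pair $x$, let $\bar P(\cdot|x)$ be the average of $P_t(\cdot|x)$ over the episodes of its first $n_0$ visits. Call a run *good* if $|\hat P-\bar P|\le\delta^6$ entrywise at all pairs known when it starts. Whether a run is good is determined before it begins.

Apply Azuma–Hoeffding along the successive visits to each pair, and take a union bound. Some run fails to be good with probability at most $2S^2AH\,e^{-2/\delta^2}\le\delta/H$. Such runs contribute at most $\delta T$ to the regret.

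**Modified tasks.** In a good run, define $\tilde M_t=(\tilde P_t,\ell_t)$ as follows. Unknown pairs lead to $\bot$. At a known pair $x$, the kernel is $P_t(\cdot|x)$ conditioned on $K_x$. Policies play a fixed action at $\bot$.

Let $x$ be a known pair in layer $h$. Since $\bar P$ is an average of task kernels, $e^{-\varepsilon_h}\bar P\le P_t\le e^{\varepsilon_h}\bar P$ at $x$ for every $t$. On $K_x$ we have $|\bar P/\hat P-1|\le\delta^2$, so $|\log(P_t/\hat P)|\le\varepsilon_h+2\delta^2$. Conditioning both distributions on $K_x$ at most doubles this bound. At unknown pairs and at $\bot$, the kernels $\tilde P_t$ and $W$ agree. Therefore
$$\kappa\,\mathrm{Var}_W(\tilde P_t)\le\kappa(8\lambda+32H\delta^4)\le8\kappa\lambda+H^{-2}=:w .$$

For $s'\notin K_x$ we have $P_t(s'|x)\le e^{\varepsilon_h}(\delta^4+\delta^6)\le2e^{\sqrt\lambda}\delta^4$. Take the real trajectory of any policy, and replace every state after its first unknown pair by $\bot$. This can be coupled with the policy's trajectory in $\tilde M_t$ so that they differ with probability at most
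$$2SHe^{\sqrt\lambda}\delta^4\le e^{\sqrt\lambda}\delta^3=:\xi .$$
Consequently, given the past,
$$\|\mathbb E\hat\theta_t-\theta(\tilde M_t)\|_\infty\le\xi .$$
Since losses are nonnegative, every policy also satisfies
$$J(\pi,\tilde M_t)-H\xi\le J(\pi,M_t)\le J(\pi,\tilde M_t)+H\xi+H\Pr\nolimits_{P_t,\pi}(\text{an unknown pair is visited}).$$

**Summing up.** Apply Theorem 4.2 to $\tilde M_t$. In an episode of a good run, the conditional expected regret is at most
$$H\gamma+2H\zeta(w)+2H\xi+\frac{2\xi}\delta+H\Pr(\text{an unknown pair is visited})+\mathbb E\langle z_t-\phi(\pi^*),\hat\theta_t\rangle .$$
We sum these terms over the good runs.

- The first term contributes at most $\delta T$.
- The two terms with $\xi$ contribute at most $4e^{\sqrt\lambda}\delta T$.
- At most $SAHn_0$ episodes visit an unknown pair, and $SAH^2n_0\le H\Gamma\delta^2T\le\delta T$.
- The last term contributes at most $\delta T$, by (5).

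Adding $\delta T$ for the remaining runs gives $\mathrm{Reg}_T\le2H\zeta(w)T+8e^{\sqrt\lambda}\delta T$. ∎

### C.2 Proof of Theorem 5.2

(a) Let $D=\lceil\log_2H\rceil$, $Q=96D\log_2\Gamma$ and $k=\lfloor(\log_2T)/Q\rfloor$. If $k=0$, any learner has $\mathrm{Reg}_T\le HT\le2HT^{1-1/Q}$.

Otherwise use the scheme of Lemma 3.4. Its size is $r\le2kD$, so $\Gamma^{48r}\le T$. Also $2^{-k}\le2T^{-1/Q}$ and $D\le H$. Theorem 5.1 gives
$$\mathrm{Reg}_T\le4He^{24D^2\kappa\lambda+3}\,T^{1-1/Q}+8e^{\sqrt\lambda}\,T^{15/16}.$$
This has the stated form, because $Q\ge16$ and $\sqrt\lambda\le1+\lambda$. The choice of $k$ does not depend on $\lambda$.

(b) Put $\lambda=H^{-c}/\log S\le2$. Since $\kappa\le81\log S$, we have $8\kappa\lambda+H^{-2}\le650H^{-c}$. This is at most $H^{-c/2}$ once $H$ exceeds a constant depending on $c$. In that case use Lemma 3.5 with parameters $c/2$ and $C+3$. For smaller $H$ use the exact partition into single layers.

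In both cases the scheme has constant size and $2H\zeta\le H^{-C}/2$. For a large enough constant $C'$, the condition $T\ge\Gamma^{C'}$ implies both $T\ge\Gamma^{48r}$ and $8e^{\sqrt\lambda}T^{-1/16}\le H^{-C}/2$. Theorem 5.1 completes the proof. ∎

## D Proofs of the lower bounds

Both constructions draw a secret once and then draw the tasks independently given the secret. Only the last layer carries a loss. Certain trajectories, depending on the secret, are called *hits*. We will verify three properties.

1. Averaged over the task, the trajectory law of any policy does not depend on the secret.
2. Given the secret and a trajectory that is not a hit, the loss has a fixed law with mean $\ell_0$.
3. Each fixed possible trajectory is a hit with probability at most $\rho$ over the secret.

By the first two properties, the interaction can be coupled until the first hit with one in which every loss has the fixed law. That interaction is independent of the secret. So a hit occurs within $T$ episodes with probability at most $\rho T$, and the learner's expected loss per episode is at least
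$$(1-\rho T)\,\ell_0. \tag{6}$$
A lower bound on the regret averaged over the construction then holds for some fixed task sequence.

### D.1 Proof of Theorem 5.3

We hide an action sequence behind fresh random signs, in the spirit of Tian et al. (2021). Each sign is transmitted through many slightly biased coins.

Let $\varepsilon=\sqrt{2\log(4m)/n}\le1/2$. The secret is a uniform $a^*\in[A]^m$. A task is given by independent uniform signs $y_{i,a}$ for $i\in[m]$ and $a\in[A]$.

An episode consists of $m$ blocks of $n+1$ steps, and the state carries a sign $\sigma$ that starts at $1$. The first step of block $i$ stores the learner's action $a_i$ in the state. Each of the next $n$ steps ignores the action and tosses a $\pm1$ coin with mean $\varepsilon y_{i,a_i}$, while the state keeps the running sum. With the last toss, $\sigma$ is multiplied by the sign of the sum (ties count as $+1$), and the stored action and sum are cleared.

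This uses at most $2An$ states per layer. Any remaining layers keep $\sigma$ unchanged. The final loss is
$$\tfrac12\Big(1-\sigma\prod_iy_{i,a_i^*}\Big).$$

Only the $mn$ coin layers depend on the task. In them, the probability ratios are at most $(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$. This gives the two stated bounds on the perturbation.

A hit is a trajectory with $(a_1,\dots,a_m)=a^*$, so $\rho=A^{-m}$. The transitions do not involve $a^*$. If $a_i\ne a_i^*$, then $y_{i,a_i^*}$ is independent of the trajectory and of the other signs, so the loss is a fair coin. By (6), the learner loses at least $3/8$ per episode.

The Markov policy that plays $a^*$ loses only if the sign of some block sum differs from $y_{i,a_i^*}$. By Hoeffding's inequality this has probability at most $me^{-n\varepsilon^2/2}=1/4$. The regret is at least $T/8$. ∎

### D.2 Proof of Theorem 5.4

The construction uses the mechanism of the sum-check protocol (Lund et al., 1992): a false claim about a polynomial almost always stays false after a random challenge.

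**The bias.** States are pairs $(u,v)\in\mathbb F_q^d\times\mathbb F_q$, the start is $(0,0)$, and actions lie in $\mathbb F_q$. At step $h<H$, let $2^{i-1}$ be the largest power of two dividing $h$. Under $W$, the point $u'$ is obtained by replacing $u_i$ with a uniformly chosen different value, and $v'=v+a(u_i'-u_i)$.

The $H$ points $u$ of any trajectory determine a multilinear polynomial uniquely from its values. To see this, use induction on $d$. The two halves of the trajectory are walks of the same kind in $d-1$ variables, lying in two distinct hyperplanes on which $u_d$ is constant. A multilinear polynomial that vanishes at all the points vanishes on both hyperplanes, and is therefore zero. Since the space of multilinear polynomials has dimension $H$, evaluation at these points is a bijection onto $\mathbb F_q^H$.

**The tasks.** The secret is a uniform multilinear polynomial $f$ with $f(0)=0$. Call a state *true* if $v=f(u)$. Call a move *honest* if its state is true and $a=\partial_if(u)$. All successors of an honest move are true. A dishonest move has at most one true successor, since two distinct affine functions agree in at most one point.

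A task draws independent $y_1,\dots,y_{H-1}$, each equal to $H$ with probability $1/H$ and to $0$ otherwise. At a dishonest move in layer $h$ that has a true successor, this successor gets probability $y_h/(q-1)$. The other successors share the remaining mass equally. All other moves follow $W$. The total variation from $W$ is at most $H/(q-1)$. The final loss is $0$ if the last state is true and all $y_h=0$, and it is $1$ otherwise.

**The regret.** A hit is a trajectory whose moves are all honest. The kernel in layer $h$ is affine in $y_h$, and these variables are independent with mean one. So the averaged trajectory law is that of $W$.

If all $y_h=0$, no true state can follow a dishonest move. A trajectory that is not a hit therefore has loss $1$. A hit requires $f(u)=v$ at all $H$ points, so $\rho=q^{-(H-1)}$. By (6), the learner loses at least $9/10$ per episode.

The Markov policy that plays $\partial_if(u)$ has expected loss $1-(1-1/H)^{H-1}\le1-1/e$. The regret is at least $(1/e-1/10)T\ge T/4$. ∎
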